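\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Algorithm}{Algorithm}
\newenvironment{Proof}[1][Proof.]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{One Matrix Algebra for All Multilevel Toeplitz Systems with Muckenhoupt Symbols,
with Application to Time-space Finite Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

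\begin{abstract}
We construct a unitary matrix algebra, independent of the symbol and with an $\cO(\cN\log\cN)$ transform,
for preconditioning multilevel Toeplitz matrices of order $\cN$.
Firstly, the algebra is proved to contain spectrally equivalent preconditioners for a nonzero nonnegative
symbol if and only if the symbol satisfies Muckenhoupt's $A_\infty$ condition uniformly in each variable.
This covers nonnegative trigonometric polynomials with arbitrary zeros, a class on which the classical
trigonometric algebras are known to fail. The preconditioner is computed from the matrix entries alone.
Secondly, every unitary algebra that is optimal, for each $k$, uniformly over the translates of the
one-variable symbols $(1-\cos)^k$ is shown to be a localized perturbation of this one,
and to be optimal for exactly the same doubling symbols.
Finally, we treat the whole time-space finite element system of multi-term time fractional advection
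diffusion equations on uniform meshes, and obtain a GMRES rate independent of the step sizes,
the fractional orders and the coefficients.
\end{abstract}

\begin{keyword}
Multilevel Toeplitz matrices, matrix algebra preconditioner, condition number estimation,
Muckenhoupt weights, time-space finite element
\MSC[2010] 65F08\sep 65F10\sep 15B05\sep 42B25\sep 35R11
\end{keyword}

\end{frontmatter}

\section{Introduction}

Fractional differential equations lead to dense linear systems whose conditioning depends on many parameters.
A representative model is the multi-term time fractional advection diffusion equation (MTFADE)
\begin{equation}\label{pde}
 \sum_{i=0}^s a_i\,{}_0^CD_t^{\alpha_i}u=K_1\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}
 +K_2\frac{\partial^{2\gamma}u}{\partial|x|^{2\gamma}}+\mathfrak f(x,t)
\end{equation}
on a bounded interval, with given initial data and zero boundary values. The derivatives are of Caputo type in time
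and of Riesz type in space, $0<\alpha_i<1$, $0<\beta<1/2<\gamma<1$, $a_i\ge0$ and $a_0,K_1,K_2>0$.

Yue et al.\ \cite{Yue} discretized \eqref{pde} by linear finite elements (FE) in time and space.
They showed that the matrix of each time step is Toeplitz, and that its advection part is an M-matrix only when $\beta$
is at least a certain threshold. They designed a multigrid solver with $\cO(M\log M)$ work per cycle for $M$ spatial unknowns,
and analyzed its two-level version under mesh conditions that keep the off-diagonal entries negative.
The matrices in question are sums of Toeplitz matrices of different orders with arbitrary positive weights.
This suggests a question in which signs play no role: can one fast transform make all such matrices
diagonal at once, up to constant factors, in any number of variables?

This is the existence problem for optimal \emph{matrix algebra} preconditioners $VDV^*$, where $V$ is unitary and
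fixed in advance and $D$ is diagonal. Strang \cite{Strang} and T.~Chan \cite{TChan} introduced the circulant ones.
Huang et al.\ \cite{HLNS} proved that the sine transform is optimal for finite difference Riesz operators on boxes,
and symmetrized and block systems are treated in \cite{Pestana,Hon}.
For general multilevel symbols the known results are negative.
Serra Capizzano and Tyrtyshnikov \cite{ST} ruled out superlinear circulant-like preconditioners.
Noutsos, Serra Capizzano and Vassalos \cite{NSV} showed that the classical trigonometric algebras fail to give
even spectral equivalence, already for nonnegative trigonometric polynomials.
They drew the conclusion that optimal matrix algebra preconditioners do not exist in general in the multilevel setting,
and recommended multigrid instead. Multigrid methods have been analyzed for structured matrices with transfer operators
fitted to the zeros of the symbol \cite{ADS}, and for particular fractional operators \cite{PS,FHMP}.

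The aim of this paper is to show that the desired algebra does exist, and to determine its exact range.
For a fixed number of levels and nonzero nonnegative integrable symbols, we prove the following.
\begin{enumerate}
\item One explicit unitary transform gives spectrally equivalent preconditioners for every symbol that satisfies the
$A_\infty$ condition uniformly in each variable (Theorem~\ref{main}), and for no other symbol (Theorem~\ref{converse}).
\item Any unitary algebra that is optimal, for each $k$, uniformly over the translates of the one-variable symbols
$(1-\cos)^k$ is a localized perturbation of ours. Among doubling symbols it has exactly the same range (Theorem~\ref{rigid}).
\item On uniform meshes, the algebra preconditions single time steps for \eqref{pde} with absolute constants.
After multiplication by a fixed triangular matrix, it does the same for the whole time-space system
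(Theorems~\ref{classes} and \ref{spacetime}).
\end{enumerate}
The theorems of \cite{NSV} concern other algebras and remain valid. It is the general conclusion drawn from them that fails.

Our tools come from harmonic analysis. The transform is a finite version, for arbitrary lengths, of the
Lemari\'e--Meyer wavelet basis \cite{LM}, used in the \emph{frequency} variable; discrete Meyer transforms of dyadic length
go back to \cite{Kol}. Wavelet preconditioners for fractional equations, such as \cite{ZD}, work in the physical variable.
Decompositions adapted to the two ends of an interval were used by Rochberg \cite{Roch} and Israel \cite{Israel}
for truncated convolution operators. Lemmas~\ref{syn} and \ref{ana} are discrete forms of the weighted
Littlewood--Paley inequalities of Gundy and Wheeden \cite{GW}. Related are the wavelet characterizations of weighted Hardy spaces
\cite{GCM} and the square function characterization of $A_\infty$ by Aleman and Pel\'aez \cite{AP}.
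We prove the two lemmas in full, because the uniformity of their constants is essential.

Section 2 recalls facts on weights and constructs the transform. Section 3 contains the condition number estimation,
its converse and the comparison with other algebras. Section 4 gives the applications, and section 5 concludes.

We write $X\lesssim Y$ for $X\le CY$, and $X\simeq Y$ if also $Y\lesssim X$. For Hermitian matrices these relations refer to
quadratic forms. Constants never depend on matrix sizes. Operation counts refer to exact arithmetic.

\section{A matrix algebra for multilevel Toeplitz matrices}

We first describe the class of symbols, and then the transform and the shape of its columns.

\subsection{Reminder on Muckenhoupt weights}

Let $\TT=\mathbb R/\mathbb Z$ and $e(\theta)=e^{2\pi i\theta}$. The inner product and norm of $L^2(\TT^d)$ are
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For $0\le f\in L^1(\TT^d)$ put
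\[
 f(E)=\int_Ef,\qquad f_E=f(E)/|E|,\qquad \|U\|_f^2=\int_{\TT^d}|U|^2f.
\]
An arc $I$ has centre $\theta_I$, and $\lambda I$ is the concentric arc of length $\min(1,\lambda|I|)$.
The whole circle counts as an arc. A box is a product of arcs.

For $\bn=(n_1,\dots,n_d)$, the $d$-level Toeplitz matrix of order $\cN=n_1\cdots n_d$ is
$T_\bn(f)=(\hat f(t-t'))$, with $0\le t_r,t'_r<n_r$. We identify a vector $u$ with the polynomial
$U(\theta)=\sum_tu_te(t\cdot\theta)$, so that $u^*T_\bn(f)u=\|U\|_f^2$.
The word polynomial, without qualification, refers to nonnegative frequencies.

\begin{Definition} (Optimal algebra)
A family $V=(V_\bn)$ of unitary matrices is optimal for $f$, with constant $K$, if for every $\bn$ there is a positive
diagonal matrix $D$ with $D\le V_\bn^*T_\bn(f)V_\bn\le KD$.
\end{Definition}

The diagonal entries of $V_\bn^*T_\bn(f)V_\bn$ are $\|\Phi\|_f^2$, where $\Phi$ runs over the columns of $V_\bn$.
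Optimality therefore implies
\begin{equation}\label{opt}
 \sum_\Phi|\langle U,\Phi\rangle|^2\|\Phi\|_f^2\le K\|U\|_f^2,\qquad u\in\mathbb C^{\cN}.
\end{equation}

\begin{Definition} (Muckenhoupt and doubling symbols)
A function $0\le f\in L^1(\TT)$ belongs to $\cW_\Lambda$ if
\[
 f(I)\le\Lambda f(E)\quad\text{for every arc $I$ and every measurable $E\subset I$ with $|E|\ge|I|/2$.}
\]
A function $0\le f\in L^1(\TT^d)$ belongs to $\cW_\Lambda$ if, in each variable, almost all its one-dimensional slices do.
It is doubling if $f(R')\le Cf(R)$ whenever the box $R'$ arises from a box $R$ by replacing one side $I$ with $2I$.
\end{Definition}

Membership of some $\cW_\Lambda$ is the $A_\infty$ condition, uniformly in each variable, and it implies doubling.
The defining inequality is linear in $f$. Hence $\cW_\Lambda$ is preserved, with the same $\Lambda$,
by positive sums and integrable positive mixtures, and by averaging over some of the variables.

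\begin{Lemma}\label{ainf} (see \cite{CF} and \cite{Graf}, Theorem 7.3.3)
If $0\ne f\in\cW_\Lambda$ on $\TT$, there are $C,p\ge1$, depending only on $\Lambda$, such that
\[
 C^{-1}(|E|/|I|)^p\le f(E)/f(I)\le C(|E|/|I|)^{1/p}
\]
for all arcs $I$ and measurable $E\subset I$.
\end{Lemma}

The usual proof involves only subintervals of $I$, so it applies on the circle. Two consequences are
\begin{equation}\label{dbl}
 f(\lambda I)\lesssim\lambda^pf(I)\quad(\lambda\ge1),\qquad
 |\{\theta\in I:|\log(f/f_I)|>\lambda\}|\lesssim e^{-\lambda/p}|I|\quad(\lambda>0).
\end{equation}
For the second, apply the lemma to $\{f<e^{-\lambda}f_I\}$ and Chebyshev's inequality to $\{f>e^\lambda f_I\}$.

\begin{Lemma}\label{naz} (Tur\'an--Nazarov inequality, see \cite{Naz})
There is an absolute constant $C_0$ such that every trigonometric polynomial $q$ on $\TT$ with at most $\nu$ terms satisfies
$\sup_I|q|\le(C_0|I|/|E|)^{\nu-1}\sup_E|q|$ for all arcs $I$ and all $E\subset I$ of positive measure.
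\end{Lemma}

\begin{Corollary}\label{sparse}
Let $\sigma>0$, and let $q$ be a trigonometric polynomial on $\TT^d$ with at most $\nu$ distinct frequencies in each variable.
Then $|q|^\sigma\in\cW_\Lambda$, where $\Lambda$ depends only on $\nu$ and $\sigma$.
\end{Corollary}

\begin{Proof}
On a nonzero slice, Lemma~\ref{naz} gives $|q|>\frac12(4C_0)^{1-\nu}\sup_I|q|$ on at least three quarters of $I$.
This inequality thus holds on a part of $E$ of measure at least $|I|/4$.
\end{Proof}

\subsection{Derivation and characterizations of the transform}

Fix once and for all $\omega\in C^\infty(\mathbb R)$ with $\omega=0$ on $(-\infty,1/3]$, $\omega=\pi/2$ on $[2/3,\infty)$,
and $0<\omega<\pi/2$ in between. Dependence of constants on $\omega$ is not mentioned again. For $n\ge1$ and
$0\le j\le J=\lfloor\log_2n\rfloor$, set
\[
 \ell_j=\lfloor2^{-j}n\rfloor,\quad m_j=\ell_j-\ell_{j+1},\quad
 c^j_t=\cos\omega\Big(\frac{t+1/2}{\ell_j}\Big),\quad s^j_t=\sin\omega\Big(\frac{t+1/2}{\ell_j}\Big),
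\]
with $\ell_{J+1}=0$. Then $m_j\simeq2^{-j}n$ and $\sum_jm_j=n$.
The arcs of generation $j$ are $[k/m_j,(k+1)/m_j)$, $0\le k<m_j$. They form the index set $\mathcal I_n$,
in which arcs of different generations are regarded as different.

\begin{Algorithm}\label{alg}
The transform $u\mapsto Q_n^*u$. Put $v^0=u$. For $j=0,\dots,J$ do:
\begin{description}
\item[Step 1.] For $0\le t<\ell_{j+1}$ compute
\[
 v^{j+1}_t=c^{j+1}_tv^j_t+s^{j+1}_tv^j_{t+m_j},\qquad y_t=s^{j+1}_tv^j_t-c^{j+1}_tv^j_{t+m_j}.
\]
If $\ell_j$ is odd, put also $y_{m_j-1}=v^j_{m_j-1}$.
\item[Step 2.] For the arcs $I$ of generation $j$, output
$(Q_n^*u)_I=m_j^{-1/2}\sum_{t=0}^{m_j-1}y_te(t\theta_I)$.
\end{description}
\end{Algorithm}

Step 1 consists of orthogonal $2\times2$ maps on disjoint pairs, and Step 2 is a shifted discrete Fourier transform.
So $Q_n$ is unitary. Let $E_I$ be the polynomial of its column $I$. In $d$ variables we put
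\[
 Q_\bn=Q_{n_1}\otimes\cdots\otimes Q_{n_d},\qquad
 P_\bn(f)=Q_\bn\diag\big(Q_\bn^*T_\bn(f)Q_\bn\big)Q_\bn^*.
\]
The columns $E_R$ of $Q_\bn$ are indexed by the boxes $R\in\mathcal I_{n_1}\times\cdots\times\mathcal I_{n_d}$.
As in \cite{TChan}, $P_\bn(f)$ is the element of the algebra closest to $T_\bn(f)$ in the Frobenius norm.

\begin{Definition} (Atom)
An atom on an arc $I$ of length $1/m$ is a polynomial
\[
 \psi(\theta)=m^{-1/2}\sum_tg_t\,e(t(\theta-\theta_I))
\]
whose window $(g_t)_{t\in\mathbb Z}$ vanishes unless $m/6\le t+1/2\le2m$, and has $k$-th differences bounded by
$C_km^{-k}$ for every $k\ge0$. Here $(C_k)$ is a fixed sequence of constants.
\end{Definition}

Put $\chi_I(\theta)=(1+\dist(\theta,\theta_I)/|I|)^{-1}$. Summation by parts gives, for every $A>0$,
\begin{equation}\label{decay}
 |\psi|+|I|\,|\psi'|\le C(A)\,|I|^{-1/2}\chi_I^A.
\end{equation}
Note also that $\sum_I\chi_I^2\lesssim1$ when $I$ runs over one generation.

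\begin{Lemma}\label{shape}
For each $I\in\mathcal I_n$ there are atoms $\psi_I$ and $\tilde\psi_I$ on $I$ such that
\begin{equation}\label{two}
 E_I(\theta)=\psi_I(\theta)+e((n-1)\theta)\,\overline{\tilde\psi_I(\theta)}.
\end{equation}
\end{Lemma}

\begin{Proof}
Since $e(m_j\theta_I)=-1$, the output of Step 2 equals $m_j^{-1/2}\sum_tb^j_tv^j_te(t\theta_I)$, where
\[
 b^j_t=s^{j+1}_tc^{j+1}_{t-m_j}\quad(j<J),\qquad b^J_t=\delta_{t0}.
\]
The sequence $b^j$ vanishes unless $\ell_{j+1}/3<t+1/2<\ell_j-\ell_{j+1}/3$. We claim that
\begin{equation}\label{vj}
 v^j_t=c^j_tu_t+s^j_tu_{t+n-\ell_j},\qquad j\ge1.
\end{equation}
This is clear for $j=1$. Assume it for $j$, and recall that $2\ell_{j+1}\le\ell_j$.
If $c^{j+1}_t\ne0$, then $t+1/2<\ell_j/3$, so $v^j_t=u_t$.
If $s^{j+1}_t\ne0$, then $t+m_j+1/2>2\ell_j/3$, so $v^j_{t+m_j}=u_{t+n-\ell_{j+1}}$. This proves \eqref{vj} for $j+1$.

For $j\ge1$ we obtain \eqref{two}, where $\psi_I$ has the window $b^j_tc^j_t$ and $\tilde\psi_I$ has the window
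$e((\ell_j-1)\theta_I)(b^js^j)_{\ell_j-1-t}$. For $j=0$ the windows are $b^0$ and $0$.
The support and difference conditions follow from $m_j/2\le\ell_{j+1}\le\ell_j\le2m_j$ when $j<J$, and are trivial when $j=J$.
\end{Proof}

\begin{Remark}
A column of generation $j$ is supported at distance about $m_j$ from the ends of the index range,
and it resolves frequencies only to accuracy $1/m_j$. The classical transforms use the accuracy $1/n$ for every column.
\end{Remark}

\begin{Lemma}\label{cost}
For fixed $d$, the matrices $Q_\bn$ and $Q_\bn^*$ can be applied in $\cO(\cN\log\cN)$ operations with $\cO(\cN)$ storage.
The eigenvalues of $P_\bn(f)$ can be computed from the entries of $T_\bn(f)$ at the same cost.
\end{Lemma}

\begin{Proof}
Let $d=1$. Generation $j$ of Algorithm~\ref{alg} costs $\cO(\ell_j\log2\ell_j)$ by the fast Fourier transform (FFT).
Put $x=b^jc^j$ and $y=b^js^j$, with $x=b^0$ and $y=0$ if $j=0$. Write $(x\star y)_l=\sum_tx_{t+l}y_t$ and $o=n-\ell_j$. Then
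\[
 \|E_I\|_f^2=\frac1{m_j}\sum_{|l|<\ell_j}e(l\theta_I)
 \Big[\hat f(l)(x\star x+y\star y)_l+\hat f(l+o)(y\star x)_l+\hat f(l-o)(x\star y)_l\Big].
\]
Only entries of $T_n(f)$ occur, and a bounded number of FFTs evaluates this for the whole generation.
For $d>1$, apply these linear maps in one direction after another.
\end{Proof}

\section{Condition number estimation and the range of the algebra}

We prove that the Muckenhoupt condition is sufficient and necessary, and then turn to other algebras.

\subsection{Condition number estimation}

In the next two lemmas $d=1$, $0\ne f\in\cW_\Lambda$, and $(\psi_I)_{I\in\mathcal I_n}$ is any family of atoms.
The constants depend only on $\Lambda$ and on the constants in the definition of an atom.

\begin{Lemma}\label{syn}
For all complex numbers $x_I$ we have $\|\sum_Ix_I\psi_I\|_f^2\lesssim\sum_I|x_I|^2f_I$.
\end{Lemma}

\begin{Proof}
Consider first $f=1$. Within one generation the estimate follows from \eqref{decay} and the Cauchy--Schwarz inequality.
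Each frequency occurs in a bounded number of generations, so the estimate holds for the full sum.

For general $f$, put $A=p+1$ and
\[
 F=\sum_Ix_I\psi_I,\qquad S^2=\sum_I|x_I|^2|I|^{-1}\chi_I^{2A}.
\]
By \eqref{dbl}, $\|S\|_f^2\lesssim\sum|x_I|^2f_I$. It suffices to prove $\|F\|_f\lesssim\|S\|_f$.

We begin with a local estimate. Let $B$ be an arc, $\lambda>0$ and $G=B\cap\{S\le\lambda\}$.
We claim that there is a number $c_B$, equal to $0$ if $B=\TT$, with
\begin{equation}\label{local}
 \int_G|F-c_B|\lesssim\lambda|B|.
\end{equation}
We may assume that $G$ contains a point $\theta_0$. On $G$ we have $|x_I||I|^{-1/2}\le\lambda\chi_I^{-A}$.
Split $F=F_1+F_2+F_3$ as follows.

The sum $F_1$ contains the arcs with $|I|>|B|$. For these, $\chi_I\simeq\chi_I(\theta_0)$ on $B$. By \eqref{decay},
$|F_1'|\lesssim\lambda\sum|I|^{-1}\chi_I(\theta_0)^2\lesssim\lambda/|B|$ on $B$.
With $c_B=F_1(\theta_0)$ we get $|F_1-c_B|\lesssim\lambda$ on $B$.

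The sum $F_2$ contains the arcs with $\dist(\theta_I,G)\le|I|\le|B|$. They lie in $5B$.
Given $\theta$ in their union, take a shortest such arc $I$ containing $\theta$, and $\theta'\in G$ within $2|I|$ of $\theta$.
Every such arc $I'$ containing $\theta$ has $\chi_{I'}(\theta')\gtrsim1$. Hence
$\sum|x_{I'}|^2|I'|^{-1}1_{I'}(\theta)\lesssim S(\theta')^2\le\lambda^2$.
Integration and the case $f=1$ give $\|F_2\|^2\lesssim\lambda^2|B|$, so $\int_B|F_2|\lesssim\lambda|B|$.

The sum $F_3$ contains the remaining arcs. With $\delta=\dist(\cdot,G)$, each of them satisfies $\delta>|I|/2$ on $I$, and
\[
 \int_G|x_I\psi_I|\lesssim\lambda\int_G\chi_I^3\lesssim\lambda\int_I\frac{|I|^2}{\delta^2}.
\]
Summing the geometric series over the generations gives
$\int_G|F_3|\lesssim\lambda\int_\TT\min(1,|B|^2/\delta^2)\lesssim\lambda|B|$, because $\delta\ge\dist(\cdot,B)$.
This proves \eqref{local}.

Now let $\Omega_\lambda=\{|F|>\lambda\}$ and let $\varepsilon>0$ be small. Let $B$ run over the maximal dyadic arcs with
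$|B\cap\Omega_\lambda|>|B|/4$. They are disjoint and cover $\Omega_\lambda$. By Lemma~\ref{ainf},
$f(B)\lesssim f(B\cap\Omega_\lambda)$. By maximality, $|B\cap\Omega_\lambda|\le|B|/2$ unless $B=\TT$.

If $|B\cap\{S>\varepsilon\lambda\}|>\varepsilon|B|$, then $f(B)\lesssim\varepsilon^{-p}f(B\cap\{S>\varepsilon\lambda\})$.
Otherwise \eqref{local}, used with $\varepsilon\lambda$, shows that $|F-c_B|\le\lambda$ outside a subset of $B$ of measure
at most $C\varepsilon|B|<|B|/2$. This forces $|c_B|\le2\lambda$, which is also true when $B=\TT$.
So $|B\cap\Omega_{3\lambda}|\le C\varepsilon|B|$, and
$f(B\cap\Omega_{3\lambda})\lesssim\varepsilon^{1/p}f(B\cap\Omega_\lambda)$. For a suitable $\varepsilon=\varepsilon(\Lambda)$,
summation over $B$ yields
\[
 f(\Omega_{3\lambda})\le\tfrac1{18}f(\Omega_\lambda)+Cf(\{S>\varepsilon\lambda\}).
\]
Integrating against $2\lambda\,d\lambda$ gives $\frac19\|F\|_f^2\le\frac1{18}\|F\|_f^2+C\varepsilon^{-2}\|S\|_f^2$.
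Since $\|F\|_f$ is finite, the lemma follows.
\end{Proof}

The opposite inequality uses analyticity. We regard polynomials also as functions of $z=re(\theta)$ in the unit disc,
and write $[b]_z$ for the Poisson integral of $b$ at $z$. If $I$ is centred at $\theta$ and $|I|\simeq1-r$,
the size of the Poisson kernel gives
\begin{equation}\label{poisson}
 b_I\lesssim[b]_z\lesssim\sum_{k\ge0}2^{-k}b_{2^kI}\qquad(b\ge0).
\end{equation}

\begin{Lemma}\label{ana}
For every polynomial $U$ we have $\sum_I|\langle U,\psi_I\rangle|^2f_I\lesssim\|U\|_f^2$.
\end{Lemma}

\begin{Proof}
Let $I(z)$ be the arc of length $1-r$ centred at $\theta$. By \eqref{dbl} and \eqref{poisson},
$[\log^2(f/f_{I(z)})]_z\lesssim1$. Let $h\in H^2$ be the outer function with $|h|^2=f$ on the circle, so that
$\log|h(z)|^2=[\log f]_z$. It follows that
\begin{equation}\label{outer}
 |h(z)|^2\simeq f_{I(z)},\qquad 0\le v(z):=[\log^2f]_z-[\log f]_z^2\le L,
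\end{equation}
with $L=L(\Lambda)>0$. Moreover $\Delta v=-8|h'/h|^2$.

Put $G=Uh$, so that $\|G\|=\|U\|_f$. The smooth function $W=e^{-v/L}|G|^2$ satisfies
$\Delta W\ge W\Delta\log W=8L^{-1}W|h'/h|^2$ away from the zeros of $G$.
Green's formula, applied to $W$ and to $|G|^2$, gives
\[
 \int_{|z|<1}\big(|Gh'/h|^2+|G'|^2\big)(1-|z|)\,dA\lesssim\|G\|^2.
\]
(This device is due to Uchiyama.) Since $U'h=G'-Gh'/h$, we obtain
\begin{equation}\label{LP}
 |u_0|^2f_\TT+\int_{|z|<1}|U'h|^2(1-|z|)\,dA\lesssim\|U\|_f^2.
\end{equation}

The frequency $0$ occurs only in the boundedly many atoms with $|I|\ge1/3$, and its contribution is controlled by
the first term of \eqref{LP}. We may therefore delete it from the windows.
Fix a generation, with $|I|=1/m$, and let $1/(4m)\le1-r\le1/(2m)$. Then
\[
 \langle U,\psi_I\rangle=m^{-1}\big\langle zU'(z)|_{z=re(\cdot)},\psi_{I,r}\big\rangle,
\]
where $\psi_{I,r}$ has the window $g_t\,m/(tr^t)$. Since $t\simeq m$ on the support, $\psi_{I,r}$ again satisfies \eqref{decay}.
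Thus
\[
 |\langle U,\psi_I\rangle|^2\lesssim m^{-2}\int_\TT|U'(re(\theta))|^2\chi_I(\theta)^{p+2}\,d\theta.
\]
By \eqref{dbl} and \eqref{outer}, $f_I\chi_I(\theta)^p\lesssim|h(re(\theta))|^2$.
Multiply by $f_I$, sum over the generation and average over $r$. The result is bounded by a constant times the integral in
\eqref{LP} over the annulus $1/(4m)\le1-|z|\le1/(2m)$. These annuli have bounded overlap.
\end{Proof}

\begin{Theorem}\label{main}
For each $\Lambda$ there is $C=C(\Lambda)$ such that, for all $d$, all $\bn$ and all $0\ne f\in\cW_\Lambda$ on $\TT^d$,
\begin{equation}\label{equiv}
 C^{-d}\diag(f_R)\le Q_\bn^*T_\bn(f)Q_\bn\le C^d\diag(f_R).
\end{equation}
In particular, $Q$ is optimal for $f$, and the eigenvalues of $P_\bn(f)^{-1}T_\bn(f)$ lie in $[C^{-2d},C^{2d}]$.
\end{Theorem}

\begin{Proof}
Let $d=1$ and $U=\sum x_IE_I$. By \eqref{two} and Lemma~\ref{syn},
\[
 \|U\|_f\le\Big\|\sum x_I\psi_I\Big\|_f+\Big\|\sum\bar x_I\tilde\psi_I\Big\|_f\lesssim\Big(\sum|x_I|^2f_I\Big)^{1/2}.
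\]
The reversed polynomial $U^\sharp=e((n-1)\theta)\overline U$ has the same modulus as $U$, and
$x_I=\langle U,\psi_I\rangle+\overline{\langle U^\sharp,\tilde\psi_I\rangle}$.
Two applications of Lemma~\ref{ana} give $\sum|x_I|^2f_I\lesssim\|U\|_f^2$. This proves \eqref{equiv} for $d=1$.
It holds trivially for $f=0$ too.

For $d>1$ write $\theta=(\theta_1,\theta')$ and $U=\sum_IE_I(\theta_1)U_I(\theta')$. For almost every $\theta'$,
the integral $\int|U|^2f\,d\theta_1$ lies within a factor $C$ of
\[
 \sum_I|U_I(\theta')|^2f^I(\theta'),\qquad f^I(\theta')=|I|^{-1}\int_If(\theta_1,\theta')\,d\theta_1.
\]
Each $f^I$ belongs to $\cW_\Lambda$ on $\TT^{d-1}$, so \eqref{equiv} follows by induction.
All $f_R$ are positive by doubling. Finally, \eqref{equiv} shows that $\|E_R\|_f^2$ lies within a factor $C^d$ of $f_R$,
which gives the last assertion.
\end{Proof}

Since $Q_\bn$ is unitary, the theorem also yields information on the matrix $T_\bn(f)$ itself.

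\begin{Corollary}\label{cor}
Let $0\ne f\in\cW_\Lambda$. The following hold with constants depending only on $\Lambda$ and $d$.
\begin{enumerate}
\item Given the entries of $T_\bn(f)$, conjugate gradients preconditioned by $P_\bn(f)$ reduce the energy norm of the error by
a factor $\varepsilon\le1/2$ in $\cO(\cN\log\cN\log\varepsilon^{-1})$ operations, setup included.
\item For every $k$, the $k$-th smallest eigenvalue of $T_\bn(f)$ is comparable to the $k$-th smallest of the $\cN$ averages $f_R$.
In particular, $\kappa(T_\bn(f))\simeq\max_Rf_R/\min_Rf_R$.
\item For $0<\sigma\le1$ we have $T_\bn(f)^\sigma\simeq P_\bn(f)^\sigma\simeq T_\bn(f^\sigma)$.
\end{enumerate}
\end{Corollary}

\begin{Proof}
Part 1 follows from Theorem~\ref{main} and Lemma~\ref{cost}, and part 2 from the minimax principle.
By the L\"owner--Heinz inequality, the first two matrices in part 3 are comparable to $Q_\bn\diag((f_R)^\sigma)Q_\bn^*$.
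In one variable, \eqref{dbl} gives $\eta=\eta(\Lambda)\in(0,1]$ with $f\ge\eta f_I$ on three quarters of each arc $I$,
and Jensen's inequality gives $(f^\sigma)_I\le(f_I)^\sigma$. Hence $f^\sigma\in\cW_{4/\eta}$ and
$(f^\sigma)_I\simeq(f_I)^\sigma$. Averaging in one variable after another, we get $(f^\sigma)_R\simeq(f_R)^\sigma$.
Now apply Theorem~\ref{main} to $f^\sigma$.
\end{Proof}

\subsection{Necessity of the Muckenhoupt condition}

\begin{Theorem}\label{converse}
Let $f\in L^1(\TT^d)$ be nonnegative and nonzero. Suppose that
\begin{equation}\label{min}
 |\langle U,E_R\rangle|^2\|E_R\|_f^2\le K\|U\|_f^2
\end{equation}
for all $\bn=(2^J,\dots,2^J)$, all columns $E_R$ and all $u\in\mathbb C^{\cN}$.
Then $f\in\cW_\Lambda$, where $\Lambda$ depends only on $K$ and $d$.
Consequently, $Q$ is optimal for $f$ if and only if $f$ belongs to some $\cW_\Lambda$.
\end{Theorem}

\begin{Proof}
The last assertion follows from the first, \eqref{opt} and Theorem~\ref{main}. We prove the first in three steps.

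\emph{Step 1: reduction to atoms in one variable.}
For $n=2^J$ and $1\le j<J$, the arcs of generation $j$ are dyadic, and the atoms in \eqref{two} depend on $I$ but not on $J$.
If $|I|=1/m$, the window of $\psi_I$ is
\[
 g_t=g\Big(\frac{t+1/2}m\Big),\qquad g(x)=\sin\omega(x)\cos\omega(x/2).
\]
The function $g$ is positive on $(1/3,4/3)$ and zero elsewhere. In particular $\|\psi_I\|\simeq1$.
Fix a polynomial $U$ in one variable. For large $J$ it is orthogonal to generation $0$ and to all second terms in \eqref{two}.
Expand $U$ in the basis $E_I$ and keep the frequencies below $n/2$. This gives the finite expansion
\begin{equation}\label{expand}
 U=\text{constant}+\sum_{I\ \mathrm{dyadic}}\langle U,\psi_I\rangle\psi_I.
\end{equation}

In $d$ variables let $\psi_R$ be the tensor product of these atoms. Fix $U$ and $R$, and let $J\to\infty$ in \eqref{min}.
The cross terms between the $2^d$ parts of $E_R$ tend to zero by the Riemann--Lebesgue lemma. Therefore
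\begin{equation}\label{min1}
 |\langle U,\psi_R\rangle|^2\|\psi_R\|_f^2\le K\|U\|_f^2\quad\text{for all polynomials $U$ and dyadic boxes $R$.}
\end{equation}
Take $R=I\times R'$ and $U=U_1(\theta_1)\psi_{R'}(\theta')$. We see that the function
$\|\psi_{R'}\|^{-2}\int f(\cdot,\theta')|\psi_{R'}(\theta')|^2d\theta'$ satisfies \eqref{min1} in one variable, with a constant $C(d)K$.
Let $R'$ run through dyadic cubes shrinking to a Lebesgue point $\theta'$ of the $L^1(\TT)$-valued map
$\theta'\mapsto f(\cdot,\theta')$. By \eqref{decay}, these functions tend to $f(\cdot,\theta')$ in $L^1(\TT)$.
The class $\cW_\Lambda$ is closed in $L^1(\TT)$, and the same argument applies to each variable.
It remains to deduce the conclusion from \eqref{min1} for $d=1$ and $f\ne0$.

\emph{Step 2: $f$ is doubling.}
Put $\delta_I=\|\psi_I\|_f^2$ and $x_t=(t+1/2)/m$. For $\theta\in I$,
\[
 |\psi_I(\theta)|\ge m^{-1/2}\sum_tg(x_t)\cos\big(\pi(x_t-5/6)\big)\gtrsim m^{1/2}.
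\]
Hence $f_I\lesssim\delta_I$.

Let $I,I'$ be dyadic arcs whose closures meet, of lengths $1/m$ and $1/m'$, where $1/2\le m/m'\le2$ and $m,m'\ge m_0$.
Here $m_0$ is a large absolute power of two. Take
\[
 U=e(l\theta)\psi_{I'},\qquad l=\lfloor4m/3-m'/3-m/20\rfloor\ge0.
\]
The frequency ranges of $U$ and $\psi_I$ overlap in an interval of length between $m/20$ and $m/20+1$.
As $\dist(\theta_I,\theta_{I'})\le3/(2m)$, the argument of $e(t(\theta_I-\theta_{I'}))$ varies by less than $1$ there.
Both windows are nonnegative, and are bounded below on the middle third of the overlap. Thus $|\langle U,\psi_I\rangle|\gtrsim1$.
Since $|U|=|\psi_{I'}|$, inequality \eqref{min1} gives $\delta_I\lesssim\delta_{I'}$.

Any two dyadic arcs $I,I'$ of equal length at most $1/m_0$ are joined, through their ancestors, by
$\cO(1+|\log\chi_I(\theta_{I'})|)$ steps of this kind. So for some $D=D(K)$,
\begin{equation}\label{growth}
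 f_{I'}\lesssim\delta_{I'}\lesssim\chi_I(\theta_{I'})^{-D}\delta_I.
\end{equation}
On the other hand, \eqref{decay} gives $\delta_I\lesssim\sum_{|I'|=|I|}\chi_I(\theta_{I'})^{D+2}f_{I'}$.
By \eqref{growth}, the arcs $I'\not\subset LI$ contribute at most $C\delta_I/L$.
For a large $L=L(K)\ge m_0$ this part can be absorbed, so $|I|\delta_I\lesssim f(LI)$.
By \eqref{growth} again, $f(10LI)\lesssim|I|\delta_I$.
Given any arc $B$, choose a dyadic $I\ni\theta_B$ with $|B|/(4L)<|I|\le|B|/(2L)$.
Then $LI\subset B$ and $2B\subset10LI$, whence $f(2B)\lesssim f(B)$.
Thus $f(\lambda B)\lesssim\lambda^qf(B)$ for $\lambda\ge1$, with $q=q(K)$.

\emph{Step 3: $f\in\cW_\Lambda$.}
Fix an arc $B$, and put $\mu=1/|B|$ and $z=(1-|B|/2)e(\theta_B)$. For a dyadic arc $I$ of length $1/m$ put
$\lambda_I=(1+m/\mu)/\chi_I(\theta_B)$. Then $B\subset C\lambda_II$. By \eqref{min1} and Step 2,
\[
 |\langle U,\psi_I\rangle|\lesssim f_I^{-1/2}\|U\|_f\lesssim m^{-1/2}\lambda_I^{q/2}f(B)^{-1/2}\|U\|_f.
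\]
The $k$-th differences of $g_t(t/m)|z|^{t-1}$ are $\cO(m^{-k}(1+m/\mu)^ke^{-cm/\mu})$ with an absolute $c>0$.
Summation by parts therefore gives $|\frac{d}{dz}\psi_I(z)|\le C(A)m^{3/2}\lambda_I^{-A}$ for every $A$.
Differentiating \eqref{expand}, we obtain
\[
 |U'(z)|\lesssim f(B)^{-1/2}\|U\|_f\sum_{m=1,2,4,\dots}\frac m{(1+m/\mu)^2}
 \lesssim\mu^{3/2}f_B^{-1/2}\|U\|_f.
\]
By Fej\'er means and dominated convergence, this extends to all $U\in H^\infty$.
Let $h_\varepsilon$ be the outer function with $|h_\varepsilon|^2=f+\varepsilon$, and take
\[
 U(\zeta)=\frac{\zeta-z}{(1-\bar z\zeta)^2h_\varepsilon(\zeta)}.
\]
Then $\|U\|_f^2\lesssim\mu$ and $|U'(z)|\simeq\mu^2/|h_\varepsilon(z)|$. So $f_B\lesssim|h_\varepsilon(z)|^2$,
and $\varepsilon\to0$ gives $[\log(f/f_B)]_z\ge-C$. By \eqref{poisson}, Jensen's inequality and doubling,
\[
 [\log^+(f/f_B)]_z\lesssim\sum_k2^{-k}\log(1+f_{2^kB}/f_B)\lesssim1.
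\]
Hence $[\log^+(f_B/f)]_z\lesssim1$, and by \eqref{poisson} the mean of $\log^+(f_B/f)$ over $B$ is bounded.
So there is $\eta=\eta(K)>0$ with $f\ge\eta f_B$ on three quarters of $B$. This gives $f\in\cW_{4/\eta}$.
\end{Proof}

\subsection{Comparison with other matrix algebras}

We now show that a small family of band matrices already determines the algebra up to local changes. For arcs put
\[
 \rho(I,I')=\frac{\max(|I|,|I'|)+\dist(\theta_I,\theta_{I'})}{\min(|I|,|I'|)}.
\]
For boxes, let $\rho(R,R')$ be the maximum of this quantity over the $d$ pairs of sides.
For a given $R$, there are $\cO(\lambda^{2d})$ indices $R'$ with $\rho(R,R')\le\lambda$.

\begin{Theorem}\label{rigid}
Let $V=(V_\bn)$ be a family of unitary matrices. Suppose that, for every integer $k\ge1$, it is optimal for all the symbols
$|e(\theta_r)-e(a)|^{2k}$, $a\in\TT$, $1\le r\le d$, with a constant $K(k)$. Then the following hold.
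\begin{enumerate}
\item To each column $\Phi$ of $V_\bn$ one can assign a box $R(\Phi)$, each box being used a bounded number of times, so that
\begin{equation}\label{loc}
 |\langle\Phi,E_{R(\Phi)}\rangle|\gtrsim1,\qquad
 |\langle\Phi,E_R\rangle|\le C(k)\rho(R(\Phi),R)^{-k}\quad\text{for all $R$ and $k$.}
\end{equation}
\item For a nonzero doubling symbol $f$, the family $V$ is optimal for $f$ if and only if $f$ belongs to some $\cW_\Lambda$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
Put $v_R=\langle\Phi,E_R\rangle$, and let $w$ be one of the given symbols.
By Corollary~\ref{sparse}, Theorem~\ref{main} applies to $w$. Together with \eqref{opt} for $U=E_R$, it gives
\[
 |v_R|^2|v_{R'}|^2w_{R'}\lesssim|v_R|^2\|\Phi\|_w^2\lesssim\|E_R\|_w^2\lesssim w_R.
\]
Choose the direction $r$ in which $\rho(R,R')$ is attained, with sides $I,I'$. By symmetry assume $|I|\le|I'|$, and take $a=\theta_I$.
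Then $w_R/w_{R'}\simeq\rho(R,R')^{-2k}$, so $|v_Rv_{R'}|\lesssim\rho(R,R')^{-k}$.
Let $R(\Phi)$ maximize $|v_R|$. Then $|v_R|^2\lesssim\rho(R(\Phi),R)^{-k}$.
Taking $k>2d$, we see that a bounded number of terms carries half of $\sum|v_R|^2=1$.
This proves the first inequality in \eqref{loc}, and the second follows.
Since $\sum_\Phi|\langle\Phi,E_R\rangle|^2=1$, each box is used a bounded number of times.

Let $f$ be doubling. Then $f_R/f_{R'}\lesssim\rho(R,R')^q$ for some $q$. By part 1, the two matrices
$|\langle\Phi,E_R\rangle|(f_{R(\Phi)}/f_R)^{\pm1/2}$ have bounded row and column sums. Schur's test gives
\begin{equation}\label{schur}
 \sum_\Phi|\langle U,\Phi\rangle|^2f_{R(\Phi)}\simeq\sum_R|\langle U,E_R\rangle|^2f_R.
\end{equation}
If $f\in\cW_\Lambda$, then Theorem~\ref{main} and \eqref{schur} show that $V$ is optimal for $f$.

For the converse we first prove that $\|\Phi\|_f^2\gtrsim f_R$, where $R=R(\Phi)=I_1\times\cdots\times I_d$.
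By \eqref{two}, \eqref{decay} and \eqref{loc},
\[
 \Phi(\theta)=\sum_{\epsilon\in\{0,1\}^d}G_\epsilon(\theta)\,e\Big(\sum_r\epsilon_rn_r\theta_r\Big),\qquad
 |G_\epsilon|+|I_r|\,|\partial_rG_\epsilon|\lesssim|R|^{-1/2}.
\]
The integral of $|E_R|$ is $\cO(|R|^{1/2})$, and its part outside the dilated box $LR$ is $\cO(|R|^{1/2}/L)$.
Since $|\langle\Phi,E_R\rangle|\gtrsim1$, some point $\theta^*$ in a bounded dilate of $R$ has
$|\Phi(\theta^*)|\gtrsim|R|^{-1/2}$. Recall that $1/n_r\le|I_r|$. For a small fixed $\eta>0$, the same lower bound
therefore holds on all boxes with side lengths $\eta/n_r$ and centres
\[
 \theta^*+(l_1/n_1,\dots,l_d/n_d),\qquad l_r\in\mathbb Z,\quad|l_r|\le\eta n_r|I_r|.
\]
These boxes are disjoint. Their dilates by $1/\eta$ cover the box with centre $\theta^*$ and side lengths $\eta|I_r|$.
By doubling, the integral of $f$ over the small boxes is $\gtrsim f(R)$. Thus $\|\Phi\|_f^2\gtrsim f_R$.

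If $V$ is optimal for $f$, then \eqref{opt} and \eqref{schur} now give $\sum_R|\langle U,E_R\rangle|^2f_R\lesssim\|U\|_f^2$.
Doubling and \eqref{decay} give $\|E_R\|_f^2\lesssim f_R$. So \eqref{min} holds, and Theorem~\ref{converse} applies.
\end{Proof}

\begin{Remark}
Doubling is assumed in Theorem~\ref{rigid}, but not in Theorem~\ref{converse}. We have not excluded that some other family $V$
is optimal for an additional symbol that is not doubling. Nor do we assert clustering of the preconditioned spectrum,
which is the subject of \cite{ST}.
\end{Remark}

\section{Applications to time-space FE schemes}

We treat the matrix of one time step first, and then all time steps together.

\subsection{Band matrices and single time steps}

Consider continuous multilinear elements on a uniform grid of a box in $\mathbb R^d$, extended by zero, and the form
\begin{equation}\label{levy}
 \mathcal E(v)=c\|v\|_{L^2}^2+\int(\mathbf B\nabla v)\cdot\overline{\nabla v}\,dx
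 +\int\|v(\cdot+y)-v\|_{L^2}^2\,d\Pi(y).
\end{equation}
Here $c\ge0$, $\mathbf B$ is a constant real positive semidefinite matrix, and $\Pi$ is a positive measure with
$\int\min(1,|y|^2)\,d\Pi<\infty$.

For $d=1$, the stiffness matrix $A_h^\mu$ of the Riesz derivative of order $2\mu$ corresponds to a positive multiple of
$d\Pi=|y|^{-1-2\mu}dy$. Let $M_h$ be the mass matrix. Up to a scalar, the matrix of \cite{Yue} for a time step of length $\tau$ is
\begin{equation}\label{step}
 \sum_{i=0}^s\frac{a_i\tau^{1-\alpha_i}}{\Gamma(3-\alpha_i)}M_h+\frac\tau2A_h,\qquad A_h=K_1A_h^\beta+K_2A_h^\gamma.
\end{equation}

\begin{Theorem}\label{classes}
In each of the following cases $f\in\cW_\Lambda$, so Theorem~\ref{main} and Corollary~\ref{cor} apply if $f\ne0$.
\begin{enumerate}
\item $f$ is a nonnegative trigonometric polynomial with at most $\nu$ terms. Then $\Lambda$ depends only on $\nu$.
\item $f$ is real and $\hat f(0)\ge\sum_{l\ne0}|\hat f(l)|$. Then $\Lambda$ is absolute.
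\item $f$ is the symbol of the stiffness matrix of \eqref{levy}. Then $\Lambda$ is absolute.
\end{enumerate}
In particular, the preconditioned condition number of \eqref{step} is bounded by an absolute constant,
for all orders, coefficients and step sizes.
\end{Theorem}

\begin{Proof}
Part 1 is Corollary~\ref{sparse}. In part 2, $f$ is the sum of a nonnegative constant and the functions
$|\hat f(l)|+\re(\hat f(l)e(l\cdot\theta))$, $l\ne0$, which are nonnegative and have at most three terms.

In part 3, fix $y$. The form $\|v(\cdot+y)-v\|^2_{L^2}$ is nonnegative and translation invariant on finitely supported nodal vectors.
So its symbol is a nonnegative trigonometric polynomial. If $h_r$ is the mesh size in direction $r$, the frequencies in that
direction satisfy $|l_r|\le1$ or $|l_r\pm y_r/h_r|<2$, and there are at most $11$ of them.
The mean of this symbol is the value of the form on one shape function, which is $\cO(\min(1,|y|^2))$.
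Hence its mixture with respect to $\Pi$ is integrable. The first two terms of \eqref{levy} have nonnegative symbols with at most three
frequencies in each direction. Now use Corollary~\ref{sparse} and the stability of $\cW_\Lambda$ under mixtures.
\end{Proof}

\subsection{The whole time-space system}

Take $N$ equal time steps of length $\tau$. Let $A_h$ be as in \eqref{step}, or more generally the stiffness matrix of \eqref{levy}.
The scheme of \cite{Yue} has continuous piecewise linear trial functions and piecewise constant test functions in time. It reads
\[
 \sum_{k=1}^j\varkappa_{j-k}M_h(u^k-u^{k-1})+\frac\tau2A_h(u^j+u^{j-1})=\mathfrak f^j,\qquad1\le j\le N,
\]
where
\[
 \varkappa_l=\frac1\tau\int_{l\tau}^{(l+1)\tau}\int_0^{\min(t,\tau)}\mathcal K(t-t')\,dt'\,dt,\qquad
 \mathcal K(t)=\sum_{i=0}^s\frac{a_it^{-\alpha_i}}{\Gamma(1-\alpha_i)}.
\]
Let $Z$ be the lower shift matrix of order $N$ and $\varkappa(z)=\sum_l\varkappa_lz^l$.
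Move the terms with $u^0$ to the right, and multiply the equations by the lower triangular Toeplitz matrix $(1-Z^2)^{-1/2}$ in time.
The resulting equivalent system has the matrix
\begin{equation}\label{all}
 \mathcal B=(1-Z^2)^{-1/2}(1-Z)\varkappa(Z)\otimes M_h+\frac\tau2(1-Z^2)^{-1/2}(1+Z)\otimes A_h.
\end{equation}
It is a nonsymmetric Toeplitz matrix with $d+1$ levels. Let $\mathcal H=(\mathcal B+\mathcal B^*)/2$ and
$\mathcal P=Q\diag(Q^*\mathcal HQ)Q^*$, where $Q$ is the transform in all $d+1$ directions.

\begin{Theorem}\label{spacetime}
The matrix $\mathcal P$ is positive definite, and there is a constant $C$, depending only on $d$, such that
$\tilde{\mathcal B}=\mathcal P^{-1/2}\mathcal B\mathcal P^{-1/2}$ satisfies
\[
 \re x^*\tilde{\mathcal B}x\ge C^{-1}x^*x\quad\text{for all }x,\qquad\|\tilde{\mathcal B}\|_2\le\sqrt2\,C.
\]
Hence $k$ steps of GMRES for $\tilde{\mathcal B}$ reduce its residual at least by the factor $(1-\frac12C^{-4})^{k/2}$.
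Given the entries of $M_h$ and $A_h$, the setup and each product with $\tilde{\mathcal B}$ cost $\cO(\cN\log\cN)$,
where $\cN$ is the number of time-space unknowns.
\end{Theorem}

\begin{Proof}
The kernel is completely monotone: $\mathcal K(t)=\int_0^\infty e^{-rt/\tau}d\mu(r)$ for a positive measure $\mu$ on $(0,\infty)$.
For the single kernel $e^{-rt/\tau}$ one finds
\[
 \varkappa_0=\tau\frac{r-1+e^{-r}}{r^2},\qquad
 \varkappa_l=\tau\frac{(1-e^{-r})^2}{r^2}e^{-r(l-1)}\quad(l\ge1).
\]
Put $w=(1-z)/(1+z)$ and $\sigma=\tanh(r/2)$. Summing the geometric series gives
\[
 \varkappa(z)=\tau\int_0^\infty\Big[\frac{r-2\sigma}{r^2}+\frac{2\sigma^2}{r^2}\,\frac1{\sigma+w}\Big]d\mu(r),\qquad|z|<1,
\]
and $r>2\sigma$. The two temporal factors in \eqref{all} are generated by $w^{1/2}\varkappa(z)$ and $\frac\tau2w^{-1/2}$.
They are therefore positive mixtures of the functions
\begin{equation}\label{three}
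 w^{1/2},\qquad w^{-1/2},\qquad(\sigma w^{-1/2}+w^{1/2})^{-1}.
\end{equation}
Since $\re w>0$ in the disc, each function $G$ in \eqref{three} takes values in the sector $|\arg G|\le\pi/4$.
So $|G|\le\sqrt2\re G$, and $G\in H^1$ with norm at most $\sqrt2\,G(0)$. As $\varkappa_0<\infty$, the mixtures converge in $H^1$.
The symbols of $M_h$ and $A_h$ are nonnegative. It follows that $\mathcal B$ has an integrable symbol $b$ with
$|b|\le\sqrt2f$, where $f=\re b\ne0$ is the symbol of $\mathcal H$.

We check that $f\in\cW_\Lambda$ with an absolute $\Lambda$. In the spatial variables this is Theorem~\ref{classes}.
In the temporal variable it suffices to treat $|G|$ for $G$ in \eqref{three}. On the circle $w$ is imaginary, with modulus
$y=|\tan\pi\theta|$. So $|G|$ equals $y^{1/2}$, $y^{-1/2}$ or $y^{1/2}(\sigma^2+y^2)^{-1/2}$. In each case
\[
 \frac{|G(\theta)|}{|G(\theta')|}\le\Big(\frac{y(\theta)}{y(\theta')}\Big)^{1/2}+\Big(\frac{y(\theta')}{y(\theta)}\Big)^{1/2}.
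\]
Averaging over $\theta,\theta'\in I$ gives $|G|_I\,(1/|G|)_I\le2(y^{1/2})_I(y^{-1/2})_I\lesssim1$,
since $y$ has just one simple zero and one simple pole. For $E\subset I$ with $|E|\ge|I|/2$, the inequality
$|E|^2\le\int_E|G|\int_I|G|^{-1}$ now yields $\int_I|G|\lesssim\int_E|G|$, as required.

Theorem~\ref{main} gives $C^{-1}\mathcal P\le\mathcal H\le C\mathcal P$ with $\mathcal P$ positive definite.
Moreover $|x^*\mathcal Bu|\le\sqrt2\,(x^*\mathcal Hx)^{1/2}(u^*\mathcal Hu)^{1/2}$, because $|b|\le\sqrt2f$.
This proves both bounds, and the GMRES rate is the estimate of \cite{EES}.
The entries of the temporal factors are obtained by FFT multiplication of power series, so the cost follows from Lemma~\ref{cost}.
\end{Proof}

\begin{Remark}
The constant depends neither on the number $s+1$ of terms nor on the distance of the orders from the ends of their ranges.
No relation between $\tau$ and $h$ and no M-matrix property is needed.
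The norm of the residual in Theorem~\ref{spacetime} is equivalent to the $\mathcal H$-norm of the error.
\end{Remark}

\section{Conclusion}

One unitary transform, made of orthogonal $2\times2$ maps and FFTs, brings a multilevel Toeplitz matrix with a nonzero nonnegative symbol
to diagonal form up to constant factors exactly when the symbol is a Muckenhoupt weight uniformly in each variable.
Optimal matrix algebra preconditioners thus exist for all nonnegative band symbols and any number of levels.
Among doubling symbols, no unitary algebra satisfying the hypothesis of Theorem~\ref{rigid} has a different range.
For MTFADEs on uniform meshes, the algebra gives a rate for the whole time-space FE system that is independent of all parameters.
We have not optimized the constants, analyzed rounding errors or run numerical experiments,
so the iteration counts in practice remain to be determined.

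\end{document}
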